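# Equivalence of Truncated Lasso-TD and Regression on Chains with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare Lasso-TD, with its fitted values truncated at a fixed level, to the ordinary Lasso. The data form one trajectory of a stationary, uniformly mixing Markov chain with a bounded transition density. We first show that a Bellman equation on distributions singles out one regression problem with independent labels. We then derive two bounds on the distance between this problem and the one that Lasso-TD builds by bootstrapping. Neither bound depends on the features, their number, or the regularization parameter, and both extend to other convex penalties. The first couples the two problems at a slow polynomial rate and allows deterministic rewards. The second requires Gaussian reward noise. It bounds the relative entropy between the two whole samples of size $n$ by $O((n\log n)^{2/3})$, and by $O(r\log^2 n)$ when the density has rank $r$. Up to errors controlled by these bounds, bootstrapping amplifies only the bias of the regression method and, under Gaussian reward noise, Lasso-TD selects as many features as the equivalent Lasso.

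## 1. Introduction

Lasso-TD (Kolter & Ng, 2009; Johns et al., 2010) estimates a value function by running the Lasso on labels that it produces itself. The label of a state is its reward plus the discounted fitted value of the next state. Ghavamzadeh et al. (2011) proved that this circular definition has a unique solution along a trajectory, and asked which properties of the Lasso survive it. They established two oracle inequalities. They left open the estimation of the coefficients, the sparsity of the solution, and the error outside the sample.

Later work has proceeded one estimator and one property at a time. There are error bounds for other $\ell_1$ methods (Geist et al., 2012; Pires & Szepesvári, 2012; Hao et al., 2021), for kernel methods on one trajectory (Duan & Wainwright, 2022), and for fitted evaluation over convex classes (van der Laan & Kallus, 2026). These are upper bounds and do not identify the behavior of the estimator. Brellmann et al. (2024) obtain exact limits for ridge LSTD with random features, using the linearity of that estimator and random matrix theory.

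The obstacle to a general answer is that every label depends on the entire sample through the fit. The labels are neither independent nor adapted to a filtration of the trajectory. When the method selects a number of features comparable to the number of samples, this dependence cannot be removed by uniform convergence.

In this paper, we answer the question by comparing distributions. We consider stationary, uniformly mixing chains with a bounded transition density, and we truncate the fitted values. We show that, once the time order is forgotten, the labels of Lasso-TD are close in law to independent labels, whose law is the unique solution of a fixed-point equation. To our knowledge, this is the first characterization of a TD fixed point that holds for every dictionary and every regularization level, including those at which the method overfits.

The main tool is an inequality for a sum over permutations that combines a permanent with a Jacobian determinant (Lemma 2). The closest earlier work is by Han & Niles-Weed (2024), who show that a random permutation of independent variables is close to an i.i.d. sample. We borrow their method of bounding permanents through complex Gaussians. In their setting the permuted parameters are fixed in advance. In ours they are a nonlinear function of the observations, which is the source of the determinant. We also use the idea of conditioning on a short summary to make a measure nearly a product (Eldan, 2018; Austin, 2019).

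## 2. Preliminaries

We consider a Markov chain on a standard Borel space $\mathcal X$, with kernel $P$, reward function $|R|\le R_{\max}$ and discount factor $\gamma\in(0,1)$. The value function $V=R+\gamma PV$ is bounded by $V_{\max}=R_{\max}/(1-\gamma)$. We observe states $X=(X_1,\dots,X_n)$, $n\ge3$, and rewards $R(X_t)+\sigma\varepsilon_t$. Here $\sigma\ge0$, and the $\varepsilon_t$ are i.i.d. standard Gaussian and independent of $X$. We write $v=(V(X_t))_{t\le n}$ and fix a positive level $B\ge\max(V_{\max},\sigma)$.

**Assumption 1.** The chain starts from an invariant distribution $\mu$. Moreover, $P(dx'|x)=k(x,x')\mu(dx')$ with $0\le k\le K$, and $\sup_x\|P^\tau(\cdot|x)-\mu\|_{TV}\le1/4$ for some integer $\tau$.

The *rank* $r$ of $k$ is the least number of terms in a representation $k(x,x')=\sum_l a_l(x)b_l(x')$. It may be infinite. The assumption does not restrict the dimension of the states. For example, it holds with finite rank for a finite ergodic chain augmented with arbitrary conditionally independent observations, such as the noise features of Kolter & Ng (2009).

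We write $|y|$ for the Euclidean norm and $\|y\|_n=|y|/\sqrt n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Wasserstein distance $W_2$ is taken with respect to $|\cdot|$. The letter $C$ denotes constants bounded by a polynomial in $K$, $\tau$ and $1/(1-\gamma)$. From Section 4.2 on, they may also depend on $B/\sigma$. They never depend on $n$, the features, or the penalty.

We use four known facts.

- **(F1)** If $f$ takes values in an interval of length $a$, then on a stationary segment of length at most $n$, $\mathbb P(|\sum_t(f(X_t)-\mu f)|\ge s)\le2e^{-cs^2/(n\tau a^2)}$ for a universal $c>0$ (Paulin, 2015).
- **(F2)** If $Q$ is a product law on $\mathbb R^n$, any law $L$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(L\|Q)/2}$ (Marton, 1986).
- **(F3)** Let $Q$ be a product of mixtures of $N(w,1)$ with $|w|\le b$. It satisfies a log-Sobolev inequality whose constant depends only on $b$ (Bardet et al., 2018, and tensorization). This gives the Poincaré inequality, Gaussian concentration of Lipschitz functions, and $W_2^2(L,Q)\le C_b\mathrm{KL}(L\|Q)$ (Otto & Villani, 2000). It also gives $\mathbb E_Qe^{f-\mathbb E_Qf}\le\mathbb E_Qe^{C_b|\nabla f|^2}$ (Bobkov & Götze, 1999).
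- **(F4)** $\mathbb E_Lf\le\mathrm{KL}(L\|Q)+\log\mathbb E_Qe^f$ (the Donsker–Varadhan inequality).

Following Rust (1997), we restrict the kernel to a sample $x\in\mathcal X^n$. Let $\kappa_i=\frac1n\sum_jk(x_i,x_j)$. Let $\mathcal G$ be the set of samples for which all row and column averages of the matrix $(k(x_i,x_j))$ are within $(1-\gamma)/2$ of $1$. Set $\hat P_{ij}=k(x_i,x_j)/(n\kappa_i)$ on $\mathcal G$, and $\hat P_{ij}=1/n$ otherwise. In both cases $\hat P$ is stochastic and

$$\hat P_{ij}\le \frac{2K}n,\qquad \frac13\le\sum_i\hat P_{ij}\le\frac1\gamma,\qquad \operatorname{rank}\hat P\le r. \tag{1}$$

Under Assumption 1 we also have

$$\mathbb P(X\notin\mathcal G)\le Ce^{-n/C},\qquad \mathbb E\sum_i(\kappa_i-1)\le C,\qquad \mathbb E\|\hat Pv-PV(X)\|_n^2\le \frac{CB^2}n. \tag{2}$$

To see this, note that the law of $(X_{<s},X_s,X_{>s})$ has density at most $K^2$ with respect to the product of its three marginals. Under that product, fix $X_s$ and apply (F1) to $k(X_s,\cdot)$, $k(\cdot,X_s)$ and $k(X_s,\cdot)(V-PV(X_s))$. Their $\mu$-means are $1$, $1$ and $0$, which gives the first and third bounds. The second follows from $|\mathbb Ek(X_s,X_t)-1|\le K2^{-\lfloor|s-t|/\tau\rfloor}$.

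## 3. Lasso-TD and Its Equivalent Regression

Let $\Phi_x\in\mathbb R^{n\times d}$ contain $d$ arbitrary features evaluated at $x$. For labels $y\in\mathbb R^n$, let

$$\hat\alpha\in\arg\min_\alpha\ \|y-\Phi_x\alpha\|_n^2+\lambda\|\alpha\|_1,$$

and let $\Pi_x(y)$ be $\Phi_x\hat\alpha$ with each coordinate truncated to $[-B,B]$. Our two theorems use only three properties of this map:

1. It is measurable and takes values in $[-B,B]^n$.
2. Permuting the pairs $(x_i,y_i)$ permutes its coordinates in the same way.
3. It satisfies $|\Pi_x(y)-\Pi_x(y')|\le|y-y'|$.

We call any such map a *regression method*. By Lemma 1 of Ghavamzadeh et al. (2011), the third property holds for every convex penalty for which the minimum is attained.

Truncated Lasso-TD is the unique solution of

$$\hat u=\Pi_X(Y),\qquad Y_t=R(X_t)+\sigma\varepsilon_t+\gamma\hat u_{t+1},\qquad \hat u_{n+1}=0. \tag{3}$$

It coincides with untruncated Lasso-TD whenever the latter's fitted values lie in $[-B,B]$. After solving Eq. 3, **we list the pairs $(X_i,Y_i)$ in a uniformly random order**. This does not change the estimator. From now on, $X$ and $Y$ refer to the shuffled sample.

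We next define the regression problem. Fix $x$, and let $L$ be a law on $\mathbb R^n$ with finite second moment. Independently for each $i$, draw a label vector $Y^{(i)}\sim L$, an index $j_i\sim\hat P_{i\cdot}$ and a standard Gaussian $\varepsilon_i$. Let $\mathcal BL$ be the law of the vector with coordinates

$$R(x_i)+\sigma\varepsilon_i+\gamma\,\Pi_x(Y^{(i)})_{j_i}.$$

Each state thus bootstraps from its own independent run of the regression method, and $\mathcal BL$ is a product law. The following contraction argument is modeled on that of Bellemare et al. (2017) for distributions of returns.

**Lemma 1.** *The operator $\mathcal B$ is a $\sqrt\gamma$-contraction in $W_2$. It has a unique fixed point $Q_x$, which is a product law, and for every $L$,*

$$W_2(L,Q_x)\le\frac2{1-\gamma}W_2(L,\mathcal BL). \tag{4}$$

*Proof.* Let $(Y,Y')$ be an optimal coupling of $L$ and $L'$. Build $\mathcal BL$ and $\mathcal BL'$ from independent copies of this pair, using the same indices and noise. By Eq. 1, their expected squared distance is

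$$\gamma^2\sum_{i,j}\hat P_{ij}\,\mathbb E\big(\Pi_x(Y)_j-\Pi_x(Y')_j\big)^2\le\gamma\,\mathbb E|Y-Y'|^2.$$

The claims follow from Banach's theorem and $1-\sqrt\gamma\ge(1-\gamma)/2$. ∎

The *equivalent regression* applies $\Pi_x$ once to labels $Y^*\sim Q_x$. These labels are independent and sub-Gaussian with variance proxy $\sigma^2+B^2$.

## 4. Equivalence Bounds

In Section 4.1, we couple $Y$ with $Y^*$ under Assumption 1 alone. In Section 4.2, we assume $\sigma>0$ and obtain a stronger comparison at a faster rate. In Section 4.3, we apply these bounds to the prediction error and the sparsity.

### 4.1. Coupling Inequality

**Theorem 1.** *Under Assumption 1, for every regression method and every $\sigma\in[0,B]$, the labels $Y$ of Eq. 3 can be coupled with labels $Y^*$, whose conditional law given $X$ is $Q_X$, so that*

$$\mathbb E\|\hat u-\Pi_X(Y^*)\|_n^2\le\mathbb E\|Y-Y^*\|_n^2\le CB^2n^{-1/13}.$$

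*The constant is polynomial in $K$, $\tau$ and $1/(1-\gamma)$.*

**Remark 1. (Exact risk)** The theorem needs no condition on the Gram matrix and no bound on $d$ or on the features. The value function need not be approximable. The errors of the two methods may stay large, but their root mean squares differ by $o(1)$, uniformly over dictionaries and penalties.

For example, let $\sigma=0$ and let the fit be $Hy$ for a doubly stochastic $H=H(x)$. This covers LSTD with state aggregation at any resolution. Truncation is then inactive. Under $Q_x$, the means $\bar u$ and variances $s$ of the fitted values solve two linear systems:

$$\bar u=H(R(x)+\gamma\hat P\bar u),\qquad s_j=\gamma^2\sum_iH_{ji}^2\Big[\sum_l\hat P_{il}(s_l+\bar u_l^2)-(\hat P\bar u)_i^2\Big].$$

The mean squared error of the TD solution is therefore $\mathbb E[\|\bar u-v\|_n^2+\frac1n\sum_js_j]+o(1)$.

**Remark 2. (A condition on the chain is needed)** Take an irrational rotation of the circle, $R=0$, $\sigma>0$, and let $\Pi_x$ be truncation alone. The shuffled states reveal the time order, and consecutive labels have covariance bounded away from zero. No coupling with independent labels can have vanishing error.

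To prove Theorem 1, we first establish two lemmas. For a permutation $\pi$, let $S_\pi$ be the matrix with $(S_\pi w)_i=w_{\pi(i)}$.

**Lemma 2.** *Let $W$ be an $n\times n$ stochastic matrix with positive column sums $c_j$, and let $M_{ij}=W_{ij}/\sqrt{c_j}$. If $A$ is real and $\|A\|\le1$, then $\det(I-S_\pi A)\ge0$ for all $\pi$, and*

$$\frac{n^n}{n!}\sum_\pi\det(I-S_\pi A)\prod_iW_{i\pi(i)}\le e\,\big(16(n+1)\big)^{\|M\|_*}.$$

A single determinant can be as large as $2^n$, so the sum cannot be bounded term by term.

*Proof of Lemma 2.* The eigenvalues of the real matrix $S_\pi A$ lie in the closed unit disc, which gives nonnegativity. Since $\sum_jc_j=n$, we have $\prod_jc_j\le1$. Replacing $W$ by $M$ therefore does not decrease the sum. By Jensen's inequality, $|Mw|^2\le\sum_{i,j}W_{ij}w_j^2/c_j=|w|^2$, so the singular values $s_l$ of $M$ lie in $[0,1]$.

Expand $\det(I-S_\pi A)$ in principal minors indexed by sets $E$, and group the permutations according to $F=\pi(E)$. This gives

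$$\sum_\pi\det(I-S_\pi A)\prod_iM_{i\pi(i)}=\sum_{p=0}^n(-1)^p\sum_{|E|=|F|=p}\det M_{E,F}\,\det A_{F,E}\,\operatorname{per}M_{E^c,F^c}. \tag{5}$$

Write $M=U_1\operatorname{diag}(s)U_2^\top$, and let $g$ be a standard complex Gaussian vector. Put $a=U_1\operatorname{diag}(\sqrt s)g$ and $a'=U_2\operatorname{diag}(\sqrt s)\bar g$. Wick's formula gives

$$\operatorname{per}M_{E^c,F^c}=\mathbb E\prod_{i\notin E}a_i\prod_{j\notin F}a'_j .$$

The inner sum of Eq. 5 is thus $\mathbb E\operatorname{tr}(D\,\wedge^pM\,D'\,\wedge^pA)$. Here $\wedge^p$ denotes the matrix of $p\times p$ minors, and $D,D'$ are diagonal with entries $\prod_{i\notin E}a_i$ and $\prod_{j\notin F}a_j'$.

Let $N=n-p$ and $T=|a|^2=|a'|^2=\sum_ls_l|g_l|^2$. By the AM–GM inequality, $\|D\|\|D'\|\le(T/N)^N$, read as $1$ when $N=0$. Also $\|\wedge^pA\|\le1$, and $\|\wedge^pM\|_*$ is the elementary symmetric polynomial $e_p(s)$. The inner sum is therefore at most $e_p(s)N^{-N}\mathbb ET^N$ in absolute value.

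With $\theta=n/(n+1)$,

$$\mathbb ET^N\le N!\,\theta^{-N}\mathbb Ee^{\theta T}\le e\,N!\prod_l(1-\theta s_l)^{-1}\le e\,N!\,(n+1)^{\|M\|_*}.$$

The last step uses $-\log(1-\theta s)\le s\log(n+1)$ on $[0,1]$, which holds by convexity. Since $N!e^N/N^N$ increases with $N$, we have $N!/N^N\le e^pn!/n^n$. The claim follows from $\sum_pe^pe_p(s)=\prod_l(1+es_l)\le16^{\|M\|_*}$. ∎

For the second lemma, suppose $\sigma>0$ and let $b=B/\sigma\ge1$. We represent a label vector $y$ by $z=(y-R(x))/\sigma$, and write $Z$ for the rescaled labels of Lasso-TD. Eq. 4 holds in either scale. Let $\varphi$ be the standard Gaussian density, and set

$$w(z)=\frac\gamma\sigma\Pi_x(R(x)+\sigma z)\in[-b,b]^n,\qquad m_i(t)=\sum_j\hat P_{ij}\,\varphi(t-w_j(z)).$$

The density $m_i$ depends on $(x,z)$. Its average over $z\sim L$ is the density of the $i$-th coordinate of $\mathcal BL$.

Define $\rho(t)=\max_{|w|\le b}\varphi(t-w)$ and $\omega(t)=e^{2b|t|+b^2/2}$. Then $\int\rho\le2b$, and every mixture $m$ of the densities $\varphi(\cdot-w)$, $|w|\le b$, satisfies

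$$\rho/\omega\le m\le\rho. \tag{6}$$

For $\eta\in[0,1]$, define the stochastic matrices

$$W^0_{ij}=\hat P_{ij}\frac{\varphi(z_i-w_j)+\eta\rho(z_i)}{m_i(z_i)+\eta\rho(z_i)},\qquad W_{ij}=\frac{nW^0_{ij}+1/n}{n+1},$$

and let $M$ be obtained from $W$ as in Lemma 2.

**Lemma 3.** *Under Assumption 1 and for $\sigma>0$, the pair $(X,Z)$ has a density $q$ with respect to $\mu^{\otimes n}\otimes dz$, and*

$$\mathbb E\log\frac{q(X,Z)}{\prod_i(m_i+\eta\rho)(Z_i)}\le C\big(b^2+\mathbb E\|M\|_*\big)\log n .$$

*Proof of Lemma 3.* In time order, Eq. 3 reads $\varepsilon=z-Sw(z)$, where $S$ is the shift with $(Sw)_n=0$. Since $w$ is $\gamma$-Lipschitz, this is a bi-Lipschitz bijection of $\mathbb R^n$. The Jacobian $J$ of $w$ exists almost everywhere and satisfies $\|J\|\le\gamma$. Given the states, $z$ therefore has density $\det(I-SJ)\prod_t\varphi(z_t-(Sw)_t)$.

After shuffling, a time order is described by its first index $f$ and a cyclic permutation $\pi$. The permutation sends each index to its successor, and sends the last index $l$ to $f$. The shift becomes $S_\pi(I-e_fe_f^\top)$. With $A_f=(I-e_fe_f^\top)J$, property 2 of the regression method gives

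$$q(x,z)=\frac1{n!}\sum_f\sum_{\pi\text{ cyclic}}\det(I-S_\pi A_f)\,\varphi(z_l)\prod_{i\ne l}k(x_i,x_{\pi(i)})\,\varphi(z_i-w_{\pi(i)}).$$

Suppose $x\in\mathcal G$, and let $\zeta_i=n\kappa_i(m_i+\eta\rho)(z_i)$. The factor with index $i\ne l$ is at most $(1+1/n)\zeta_iW_{i\pi(i)}$. Since $\kappa_l\ge1/2$ and $W_{lf}\ge1/(n(n+1))$, Eq. 6 gives $\varphi(z_l)\le2(n+1)\omega(z_l)\zeta_lW_{lf}$.

All the determinants are nonnegative, so we may extend the sum to all permutations. Applying Lemma 2 for each $f$ yields

$$\frac{q(x,z)}{\prod_i(m_i+\eta\rho)(z_i)}\le2e^2n(n+1)\,\max_i\omega(z_i)\,\big(16(n+1)\big)^{\|M\|_*}\prod_i\kappa_i .$$

Each $|Z_i|$ is at most $b$ plus the absolute value of the corresponding noise variable. Hence $\mathbb E\max_i\log\omega(Z_i)\le Cb^2\log n$. By Eq. 2 and $\log\kappa_i\le\kappa_i-1$, the factor $\prod_i\kappa_i$ contributes at most $C$ to the expected logarithm.

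If $x\notin\mathcal G$, we use $q\le(2K)^n\prod_i\rho(z_i)$ and Eq. 6. The noise is independent of the states, so this case contributes at most $Cnb^2\,\mathbb P(X\notin\mathcal G)\le Cb^2$. ∎

The product in Lemma 3 is not a product density, because each $m_i$ depends on all of $Z$. We remove this dependence by conditioning on a summary. Let $\Theta$ take at most $N$ values for each $X$, and let $L$ be the law of $Z$ given $(X,\Theta)$. For any density $g$ determined by $(X,\Theta)$,

$$\mathrm{KL}(\mathrm{law}(X)\|\mu^{\otimes n})+\mathbb E\,\mathrm{KL}(L\|g)\le\log N+\mathbb E\log\frac{q(X,Z)}{g(Z)}. \tag{7}$$

Indeed, equality holds with the mutual information $I(Z;\Theta|X)\le\log N$ in place of $\log N$.

*Proof of Theorem 1.*

**Step 1: Adding noise.** Let $\sigma_0=Bn^{-1/25}$, and suppose $\sigma<\sigma_0$. By Eq. 3, raising $\sigma$ to $\sigma_0$ moves $Y$ by at most $\sigma_0|\varepsilon|/(1-\gamma)$. By Eq. 4, it moves $Q_x$ by at most $2\sigma_0\sqrt n/(1-\gamma)$ in $W_2$. Both changes are within the claimed bound. We may thus assume $1\le b\le n^{1/25}$.

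**Step 2: The summary.** Let $\eta=n^{-1/5}$ and $\ell=\lceil n^{4/5}\rceil$. The entries of $W$ are at most $4K/(\eta n)$. Hence $\|M\|_F^2\le\sum_j\max_iW_{ij}\le4K/\eta$, and $\|M\|_*\le\sqrt n\|M\|_F\le Cn^{3/5}$.

Draw uniform indices $j_1,\dots,j_\ell$ independently of each other and of the data. Let $\tilde w$ be $w(Z)$ rounded to a grid in $[-b,b]$ with error at most $1/n$. Let $\Theta=(j_a,\tilde w_{j_a})_{a\le\ell}$, so that $\log N\le C\ell\log n$. Define

$$\tilde m_i(t)=\frac n\ell\sum_{a\le\ell}\hat P_{ij_a}\varphi(t-\tilde w_{j_a}).$$

The variance bound for a sample mean, Eq. 1, and $|\partial_w\varphi(t-w)|\le(|t|+b)\rho(t)$ give, for every $t$,

$$\mathbb E\big[\,|\tilde m_i(t)-m_i(t)|\ \big|\ X,Z\big]\le\rho(t)\Big(\sqrt{2K/\ell}+\frac{|t|+b}n\Big). \tag{8}$$

Let $\nu_i=\int(\tilde m_i+\eta\rho)$, $g_i=(\tilde m_i+\eta\rho)/\nu_i$ and $g=\otimes_ig_i$. We have $\mathbb E\nu_i\le1+2b\eta$. Using Eq. 8 at $t=Z_i$,

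$$\mathbb E\log\frac{(m_i+\eta\rho)(Z_i)}{g_i(Z_i)}\le\mathbb E\frac{|m_i-\tilde m_i|(Z_i)}{\eta\rho(Z_i)}+\log\mathbb E\nu_i\le Cb\eta .$$

Together with Lemma 3 and Eq. 7, this gives $\mathbb E\,\mathrm{KL}(L\|g)\le Cbn^{4/5}\log n$.

**Step 3: An approximate fixed point.** Integrating Eq. 8 over $t$,

$$\mathbb E\|g_i-m_i\|_{L^1}\le2\,\mathbb E\|\tilde m_i+\eta\rho-m_i\|_{L^1}\le Cb\eta .$$

By Jensen's inequality, the same bound holds with $m_i$ replaced by $\mathbb E[m_i|X,\Theta]$, which is the $i$-th marginal of $\mathcal BL$. Combining this with (F2), we can couple $Z\sim L$ and $Z'\sim\mathcal BL$ so that the overall expected fraction of differing coordinates is at most

$$C\sqrt{b\log n}\,n^{-1/10}+Cb\eta\le Cn^{-2/25}\sqrt{\log n}.$$

Unconditionally, every coordinate of $Z$ and $Z'$ is bounded in absolute value by $b$ plus the absolute value of a standard Gaussian. Splitting at the level $b+3\sqrt{\log n}$ gives

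$$\sigma^2\,\mathbb E\|Z-Z'\|_n^2\le CB^2n^{-2/25}\log^{3/2}n\le CB^2n^{-1/13}.$$

By Eq. 4, $\sigma^2\mathbb EW_2^2(L,Q_X)/n$ obeys a bound of the same form. Couple $L$ and $Q_X$ optimally for each $(X,\Theta)$. Since $Q_X$ does not depend on $\Theta$, this is the required coupling. The bound on the fitted values follows from property 3. ∎

### 4.2. Relative Entropy Inequality

A coupling controls quantities that are stable under small changes of the labels. The support of a Lasso solution is not stable in this sense, and neither are its coefficients when the design is ill conditioned. To cover such quantities we bound the relative entropy.

Let $\mathbb P^*$ be the law of a sample with i.i.d. states $x\sim\mu^{\otimes n}$ and labels drawn from $Q_x$. Define

$$\Gamma_n=\min\big\{(n\log n)^{2/3},\ r\log^2n\big\}.$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\sigma\le B$. For every regression method,*

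$$\mathrm{KL}\big(\mathrm{law}(X,Y)\,\|\,\mathbb P^*\big)\le C\,\Gamma_n,$$

*and the coupling of Theorem 1 can be chosen so that $\mathbb E\|Y-Y^*\|_n^2\le C\sigma^2\Gamma_n/n$. The constant depends only on $K$, $\tau$, $\gamma$ and $B/\sigma$.*

**Remark 3. (Transfer of guarantees)** By (F4), every event $E$ satisfies

$$\mathbb P\big((X,Y)\in E\big)\le\frac{C\,\Gamma_n}{\log(1/\mathbb P^*(E))}.$$

Thus any statement that fails with probability at most $e^{-C\Gamma_n/\delta}$ for the equivalent Lasso holds with probability at least $1-\delta$ for truncated Lasso-TD. The statement may concern the coefficients, the support, or the $L^2(\mu)$ error. In this setting, the three open questions of Ghavamzadeh et al. (2011) become questions about regression with an i.i.d. design and conditionally independent sub-Gaussian labels. The mean of those labels need not be $v$. The proof of Corollary 1 bounds the difference.

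**Remark 4. (Sharpness)** For fixed rank, the coupling rate is optimal up to the factor $\log^2n$. With $k=1$, $R=0$, one constant feature and $\lambda=0$, the TD estimate has asymptotic variance $\sigma^2/((1-\gamma)^2n)$. The equivalent regression has asymptotic variance $\sigma^2/n$, so every coupling has squared error of order at least $1/n$. On the other hand, our constant in Theorem 2 is exponential in $(B/\sigma)^2$, whereas that of Theorem 1 is polynomial.

*Proof of Theorem 2.* We take $\eta=0$ and work with the rescaled labels. We use the factorization $\varphi(t-w)=\varphi(t)\langle\psi(t),\chi(w)\rangle$, where

$$\psi(t)=\Big(\frac{(t/2)^l}{\sqrt{l!}}\Big)_{l\ge0},\qquad\chi(w)=e^{-w^2/2}\Big(\frac{(2w)^l}{\sqrt{l!}}\Big)_{l\ge0}.$$

Here $|\psi(t)|^2=e^{t^2/4}$, and $|\chi(w)|^2\le e^{3b^2}$ for $|w|\le b$. In particular, $\mathbb E\,\omega(Z_i)^2|\psi(Z_i)|^2\le C$.

**Step 1: The nuclear norm.** Let $r'=\min(r,n)$. Let the columns of $U$ be an orthonormal basis of the row space of $\hat P$. Then $\hat P=(\hat PU)U^\top$, $\|U\|_F^2\le r'$, and the rows of $\hat PU$ have squared norm at most $2K/n$. We can write

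$$W^0_{ij}=\Big\langle\frac{\varphi(z_i)}{m_i(z_i)}(\hat PU)_i\otimes\psi(z_i),\ U_j\otimes\chi(w_j)\Big\rangle .$$

The nuclear norm of a product is at most the product of the Frobenius norms. With Eq. 6, this gives

$$\|W^0\|_*^2\le\frac{Cr'}n\sum_i\omega(z_i)^2|\psi(z_i)|^2.$$

By Eqs. 1 and 6 and the Cauchy–Schwarz inequality, the column sums of $W$ satisfy

$$c_j\ge\frac12\sum_i\frac{\hat P_{ij}}{\omega(z_i)}\ge\Big(\frac{36K}n\sum_i\omega(z_i)\Big)^{-1}.$$

Since $\|M\|_*\le(1+\|W^0\|_*)\max_jc_j^{-1/2}$, we obtain $\mathbb E\|M\|_*\le C\sqrt{r'}$.

**Step 2: The summary.** Let $\Xi$ be the matrix with rows $\chi(w_j(Z))$. Then $m_i(t)=\varphi(t)\langle\psi(t),(\hat P\Xi)_i\rangle$ and $\|\Xi\|_F\le C\sqrt n$.

For $p\le n$, let $U_p$ contain the top $p$ right singular vectors of $\hat P$. Since $\|\hat P\|_F^2\le2K$, we have $\|\hat P(I-U_pU_p^\top)\|\le\delta_p$, where $\delta_p=\sqrt{2K/p}$ if $p<r$ and $\delta_p=0$ otherwise.

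Let $\Theta$ record the first $\lceil C\log n\rceil$ columns of $U_p^\top\Xi$ to precision $n^{-2}$. Choose $C$ so that the remaining columns of $\Xi$ have Frobenius norm at most $1/n$. Then $\log N\le Cp\log^2n$. Two matrices with the same summary satisfy

$$\|\hat P(\Xi-\Xi')\|_F\le C(1/n+\sqrt n\,\delta_p).$$

By convexity, this also holds for $\Xi'=\mathbb E[\Xi|X,\Theta]$.

Let $g_i=\mathbb E[m_i|X,\Theta]$, so that $g=\otimes_ig_i$ is the density of $\mathcal BL$. Using $\log a\le a-1$, Eq. 6 and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_i\log\frac{m_i(Z_i)}{g_i(Z_i)}\le\mathbb E\sum_i\omega(Z_i)\,|\psi(Z_i)|\,\big|(\hat P(\Xi-\Xi'))_i\big|\le C(1+n\delta_p).$$

By Lemma 3 and Step 1, the right side of Eq. 7 is at most $C(p\log^2n+\sqrt{r'}\log n+n\delta_p)$. Taking $p=\min\{r,\lceil n^{2/3}\log^{-4/3}n\rceil\}$ gives

$$\mathrm{KL}(\mathrm{law}(X)\|\mu^{\otimes n})+\mathbb E\,\mathrm{KL}(L\|\mathcal BL)\le C\Gamma_n. \tag{9}$$

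**Step 3: Passing to the fixed point.** Applying (F3) to $\mathcal BL$, and then Eqs. 4 and 9, gives $\mathbb EW_2^2(L,Q_X)\le C\Gamma_n$. This proves the coupling bound.

Let $g_i^*$ be the marginals of $Q_X=\mathcal BQ_X$. The proof of Lemma 1 couples the mixing variables $w_i,w_i^*$ of the Gaussian mixtures $g_i,g_i^*$ so that, given $(X,\Theta)$,

$$\sum_i\mathbb E(w_i-w_i^*)^2\le W_2^2(L,Q_X).$$

Moreover, $|g_i-g_i^*|(t)\le(|t|+b)\rho(t)\,\mathbb E|w_i-w_i^*|$ and $g_i^*\ge\rho/\omega$. Since $(|t|+b)^2\rho(t)\omega(t)$ is integrable, it follows that

$$\sum_i\int\frac{(g_i-g_i^*)^2}{g_i^*}\le C\,W_2^2(L,Q_X).$$

Applying (F4) to $f=\sum_i\log(g_i/g_i^*)$, with reference law $\mathcal BL$, gives

$$\mathrm{KL}(L\|Q_X)\le2\,\mathrm{KL}(L\|\mathcal BL)+\sum_i\log\int\frac{g_i^2}{g_i^*}\le2\,\mathrm{KL}(L\|\mathcal BL)+C\,W_2^2(L,Q_X).$$

The right side has expectation at most $C\Gamma_n$. Averaging over $\Theta$ and using convexity,

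$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z|X)\,\|\,Q_X\big)\le C\Gamma_n. \tag{10}$$

The claim follows from Eqs. 9 and 10 and the chain rule. ∎

### 4.3. Prediction Error and Sparsity

Let $\xi=Y^*-\mathbb E[Y^*|X]$ and $u^\circ=\Pi_X(v+\xi)$. This is the estimate that the regression method would produce from the *true* values observed with independent centered noise. Its bias is $\beta=\|\mathbb E[u^\circ|X]-v\|_n$.

**Corollary 1.** *Under Assumption 1, for every regression method,*

$$\|\hat u-u^\circ\|_n\le\frac{2\beta}{1-\gamma}+\Delta,\qquad\text{and hence}\qquad\|\hat u-v\|_n\le\|u^\circ-v\|_n+\frac{2\beta}{1-\gamma}+\Delta.$$

*Here $\mathbb E\Delta^2\le CB^2n^{-1/13}$ for the coupling of Theorem 1. If $\sigma>0$, then $\mathbb E\Delta^2\le CB^2\Gamma_n/n$ for the coupling of Theorem 2. The constants have the same dependence as in the respective theorems.*

**Remark 5. (Bias vs. variance)** Eq. 14 of Ghavamzadeh et al. (2011) multiplies the whole regression error by $1/(1-\gamma)$. Up to $\Delta$, Corollary 1 multiplies only the bias.

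For example, take $\lambda=0$, $V$ in the span of the features, and $B\ge2V_{\max}$. On designs whose leverages are at most $1/(16\log n)$, the sub-Gaussian tail bound gives $\beta=O(B/n)$, while $\mathbb E[\|u^\circ-v\|_n^2|X]\le2B^2d/n$. The term that grows with $d$ involves no eigenvalue of the Gram matrix, and no horizon factor beyond the one in $B$.

*Proof of Corollary 1.* Condition on $X$. Let $u^*=\Pi_X(Y^*)$, $a=\|\mathbb EY^*-v\|_n$ and $a_0=\|\hat Pv-PV(X)\|_n$. Property 3 gives $\|u^*-u^\circ\|_n\le a$. The fixed-point equation for $Q_X$ and the Bellman equation give

$$\mathbb EY^*-v=\gamma\hat P(\mathbb Eu^*-v)+\gamma(\hat Pv-PV(X)).$$

By Eq. 1 and Jensen's inequality, $\|\gamma\hat P\|\le\sqrt\gamma$. Hence $a\le\sqrt\gamma(a+\beta)+a_0$, and so $a\le2(\beta+a_0)/(1-\gamma)$. Take $\Delta=\|Y-Y^*\|_n+2a_0/(1-\gamma)$ and use Eq. 2. ∎

We now specialize to the $\ell_1$ penalty with $\lambda>0$. For almost every label vector, the Jacobian of the untruncated Lasso fit is the orthogonal projection onto the span of the selected columns (Tibshirani & Taylor, 2012). Let $\hat s$ be the dimension of this span. It equals $\|\hat\alpha\|_0$ whenever the selected columns are linearly independent, and in particular when the solution is unique. Let $\bar s(x)$ be the mean of $\hat s$ under $Q_x$.

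**Corollary 2.** *Under the assumptions of Theorem 2, for every dictionary and every $\lambda>0$, truncated Lasso-TD satisfies*

$$\mathbb E\,|\hat s-\bar s(X)|\le C\Big(\sqrt{\Gamma_n\log(4d)\,\mathbb E\bar s(X)}+\Gamma_n\log(4d)\Big).$$

**Remark 6. (Sparsity of the solution)** Lasso-TD and the equivalent Lasso have the same sparsity to first order as soon as $\mathbb E\bar s\gg\Gamma_n\log(4d)$. No compatibility condition is needed. The proof follows the route of the variance bound of Bellec & Zhang (2021), with an exponential identity in place of Stein's second-order formula.

*Proof of Corollary 2.* Fix $x$, and take expectations under $Q_x$ until the last step. Write its rescaled density as $e^{-\mathcal U}$, and let $\Lambda=\log(4d)$. The score $\zeta=\nabla\mathcal U(Z)$ is the conditional mean of the Gaussian noise given $Z$. The Hessian of $\mathcal U$ is diagonal, with entries in $[1-b^2,1]$.

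Let $h(z)$ be the untruncated Lasso fit, centered and divided by $\sigma$. Its Jacobian $J$ is a projection of rank $\hat s$. Put $F=\langle\zeta,h\rangle$. Integration by parts gives $\mathbb EF=\bar s$, and we have $|\nabla F|\le b^2|h|+|J\zeta|$.

For $|\theta|\le1/2$, the change of variables $z\mapsto z+\theta h(z)$ gives

$$1=\int e^{-\mathcal U(z+\theta h)}(1+\theta)^{\hat s}dz\ge\mathbb E\exp\big(\theta(\hat s-F)-\theta^2(\hat s+|h|^2)\big).$$

We use this at $3\theta$, together with Hölder's inequality with three equal exponents and the last part of (F3) applied to $3\theta F$. For $|\theta|\le1/6$, we obtain

$$\mathbb Ee^{\theta(\hat s-\bar s)}\le\mathbb E\exp\big(C\theta^2(\hat s+|h|^2+|J\zeta|^2)\big). \tag{11}$$

The Poincaré inequality gives $\mathbb E|h|^2\le C\,\mathbb E\|J\|_F^2=C\bar s$. Since $|h|$ is 1-Lipschitz, $\mathbb Ee^{a|h|^2}\le Ce^{Ca\bar s}$ for $0\le a\le1/C$.

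For a fixed projection $J_0$ of rank $p$, Jensen's inequality gives $\mathbb Ee^{|J_0\zeta|^2/4}\le2^{p/2}$. Summing over linearly independent sets of columns,

$$\mathbb E\exp\big(|J\zeta|^2/4-\Lambda\hat s\big)\le\big(1+\sqrt2/(4d)\big)^d\le2.$$

Let $H(\theta)=\max_\pm\log\mathbb Ee^{\pm\theta(\hat s-\bar s)}$. This function is finite, nonnegative and convex, and $H(0)=0$. Applying Hölder's inequality to Eq. 11 gives, for $0<\theta\le1/C$,

$$H(\theta)\le C+C\theta^2\Lambda\bar s+H(C\theta^2\Lambda).$$

For $\theta\le1/(2C\Lambda)$, convexity bounds the last term by $H(\theta)/2$. Thus $H(\theta)\le2C(1+\theta^2\Lambda\bar s)$ in this range.

We now return to the law of Lasso-TD. By (F4) and Eq. 10,

$$\mathbb E|\hat s-\bar s(X)|\le\frac{C\Gamma_n}\theta+C\theta\Lambda\,\mathbb E\bar s(X).$$

Optimizing $\theta$ over the allowed range gives the claim. ∎

## 5. Conclusions

In this paper, we showed that, on stationary and uniformly mixing chains with a bounded transition density, truncated Lasso-TD is asymptotically equivalent to one regression problem with independent labels. The equivalence is uniform over dictionaries and holds for every nonexpansive, permutation-equivariant regression method with bounded output. It takes the form of a coupling in general, and of a relative entropy bound under Gaussian reward noise. We deduced that bootstrapping amplifies only the bias of the method, up to a vanishing term. Under Gaussian reward noise, we also identified the sparsity of Lasso-TD with that of the equivalent Lasso.

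Several questions remain open: **1)** The exponents $1/13$ and $2/3$ are unlikely to be optimal, and the relative entropy may be polylogarithmic for every bounded density. **2)** We do not know whether the constant of Theorem 2 can be made polynomial in $B/\sigma$, or for which dictionaries truncation can be removed. **3)** In off-policy evaluation and control, the Jacobian determinants in Lemma 3 may change sign, so a different argument is needed.
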